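# Neural Networks, Random Rankings of the Hypercube, and the Degree of Energy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** — A uniformly random ranking of the vertices of the $n$-dimensional hypercube defines an acyclic orientation, which is the dynamics of some neural network with a polynomial energy function. It is proven that, with probability tending to one, the least possible degree of this function is $n/2+(1+o(1))\sqrt{(n\ln n)/2}$. The lower bound extends to arbitrary linear families: a space of energy functions that is fixed in advance, and produces the orientation with probability bounded away from zero, has codimension $O(2^n\ln^7 n/n)$. Conversely, the polynomials of degree at most $d$ succeed with probability tending to one when their codimension is at most $2^n/(400n)$. This is of the order of the expected number of stable states. Applications to sparse and to asymmetric networks are given.

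## I. Introduction

This paper determines how far the degree of a generalized Hopfield network must be raised before the network can reproduce the dynamics of a random energy landscape. Section II fixes the model and records what follows from the theory of a single neuron. In Section III we construct energy functions by exploiting the stable states. In Section IV we prove a lower bound, valid for every linear family of energy functions, and deduce the degree. Section V treats sparse and asymmetric networks. Two technical proofs are placed in the appendices.

In [3], Baldi identifies the asynchronous dynamics of a network of $n$ units with the acyclic orientation (AO) that its energy function induces on the hypercube. He proposes to study the flexibility gained from energy polynomials of increasing degree. He also considers the AO given by a uniformly random ranking of the vertices, and shows that it has $2^n/(n+1)$ stable states on average. The same landscape is known in genetics as the house-of-cards model [12]. We connect these two parts of [3]. If $D_n$ is the least degree of an energy function inducing the random AO, we prove that with probability tending to one

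$$
\frac n2+\sqrt{\frac n2\,(\ln n-8\ln\ln n)}\;<\;D_n\;\le\;\frac n2+\sqrt{\frac n2\,\ln n}. \tag{1}
$$

The corresponding question for one neuron has a long history. Counting shows that almost every Boolean function has threshold degree at least $\lfloor n/2\rfloor$ [1]. The upper bound $n/2+O(\sqrt{n\ln n})$ was proved in [17], and Anthony [2] recently reduced it to $\lceil n/2\rceil$. By (1), a term of order $\sqrt{n\ln n}$ cannot be removed when $n$ neurons have to share an energy function.

Orientations that force interactions of high order are studied in [5] and [6]. The latter characterizes those that force degree $n$. For $D_n$ itself we know of no earlier upper bound of the form $(1-c)n$, and of no lower bound beyond the value $\lceil n/2\rceil$ inherited from a single neuron.

## II. Orientations and Degrees

Let $H^n=\{-1,1\}^n$ and $N=2^n$. Every real function on $H^n$ is a unique multilinear form $\sum_I\alpha_Ix^I$. The forms of degree at most $d$ make up a space $\mathcal P_d$ of dimension $r(n,d)=\sum_{j\le d}\binom nj$. Throughout, $n$ is sufficiently large, and "with high probability" means with probability tending to one as $n\to\infty$.

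We generate the random ranking by independent variables $U_x$, $x\in H^n$, uniform on $(0,1)$. Directing each edge toward its endpoint with the smaller value of $U$ gives an AO, denoted by $\mathcal O$. A function $f$ *induces* $\mathcal O$ if

$$
f(x)<f(y)\quad\text{whenever } x,y \text{ are adjacent and } U_x<U_y .
$$

No condition is placed on nonadjacent vertices. Thus $D_n$ is the least $d$ such that some $f\in\mathcal P_d$ induces $\mathcal O$.

The edges parallel to the $i$th axis determine the updating rule of unit $i$, a Boolean function of the other $n-1$ coordinates. As in [3], $O_n^d$ denotes the set of orientations for which each of these $n$ functions is the sign of a form of degree at most $d-1$. These are the *asymmetric* networks of degree $d$. They include all orientations induced by $\mathcal P_d$.

*Proposition 1:* With high probability, $\mathcal O\in O_n^{\lfloor n/2\rfloor+1}$ and $D_n\ge\lceil n/2\rceil$.

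*Proof:* Parallel edges are disjoint, so the rule of each unit is a uniformly random Boolean function. By [2, Theorem 1], such a function of $t$ variables has threshold degree $\lfloor t/2\rfloor$ or $\lceil t/2\rceil$, except with probability at most $\exp(-c2^{t/2}/t)$, where $c>0$ is absolute. Take $t=n-1$ and sum over the units. ∎

Proposition 1 is not used in the proof of (1).

## III. Stable States and the Upper Bound

The energy of a stable state can be lowered at will, and that of a local maximum can be raised, without changing the orientation. We shall use this freedom to cancel all the coefficients of high degree of $U$. Three lemmas are needed.

The first is a dual form of the inequality behind [2, Lemma 2]. We include a direct proof.

*Lemma 1:* Let $v_1,\dots,v_t$ lie in a finite-dimensional real space $Q$, and let $\sigma_1,\dots,\sigma_t$ be independent uniform signs. Let $\Gamma$ be the convex cone generated by the vectors $\sigma_iv_i$, and let $\Lambda$ be the span of $\{v_i:\sigma_i=-1\}$. Then
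$$P(\Gamma\ne Q)\le 2P(\Lambda\ne Q).$$

*Proof:* For a convex cone $\Gamma_0$ and vectors $u,v$, the set $\{\lambda:u-\lambda v\in\Gamma_0\}$ is an interval. Hence

$$
\mathbf 1[u\in\Gamma_0+\mathbb R_{\ge0}v]+\mathbf 1[u\in\Gamma_0-\mathbb R_{\ge0}v]=\mathbf 1[u\in\Gamma_0+\mathbb Rv]+\mathbf 1[u\in\Gamma_0].
$$

Applying this to $v_1,\dots,v_t$ in turn gives $P(u\in\Gamma)=P(u\in\Lambda)$ for every fixed $u$.

Choose $u$ outside all the proper subspaces of $Q$ spanned by subsets of the $v_i$. With probability at least $1-2P(\Lambda\neq Q)$ we can write $u=\sum\lambda_i\sigma_iv_i$ and $-u=\sum\lambda_i'\sigma_iv_i$ with nonnegative coefficients. Adding the two equations shows that $-\sigma_iv_i\in\Gamma$ whenever $\lambda_i>0$. These $v_i$ span $Q$ by the choice of $u$, so $\Gamma=Q$. ∎

Call a vertex *low* if $U_x<1/(2n)$, *high* if $U_x>1-1/(2n)$, and *marked* in either case. Let $Y$ be the set of marked vertices with no marked neighbor, and let $Y^-$ be the set of its low members. The vertices of $Y^-$ are stable, and the other vertices of $Y$ are local maxima.

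*Lemma 2:* For every $S\subseteq H^n$, we have $P(S\cap Y^-=\emptyset)\le e^{-|S|/(25n)}$.

*Proof:* Let $S'$ be the larger of the two parity classes of $S$. Let $\eta_x$ be the indicator that $x$ has no marked neighbor, so that $E\eta_x=(1-1/n)^n\ge1/4$. Conditioning on the vertices of the opposite parity gives

$$
P(S'\cap Y^-=\emptyset)=E\prod_{x\in S'}\Bigl(1-\frac{\eta_x}{2n}\Bigr)\le E\prod_{x\in S'}e^{-\eta_x/(2n)} .
$$

Finner's inequality [8] states that $E\prod F_x\le\prod(EF_x^n)^{1/n}$ for nonnegative functions $F_x$ of independent variables, provided each variable occurs in at most $n$ of them. The last expectation is therefore at most

$$
\Bigl(1-\frac{1-e^{-1/2}}4\Bigr)^{|S'|/n}\le e^{-0.098|S'|/n}\le e^{-|S|/(25n)}. \qquad ∎
$$

The Reed–Muller code $RM(n,b)$ consists of the value tables of the polynomials of degree at most $b$ on $\mathbb F_2^n$. Write $|v|$ for the weight of a word $v$.

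*Lemma 3:* If $b\geq 0$ and $r(n,b)\le N/(400n)$, then

$$
\sum_{0\ne v\in RM(n,b)}e^{-|v|/(25n)}\le n\exp\Bigl(-\frac{2^{n/2}}{100n}\Bigr).
$$

*Proof:* See Appendix I.

*Theorem 1:* If $N-r(n,d)\le N/(400n)$, then

$$
P(D_n>d)\le 2n\exp\Bigl(-\frac{2^{n/2}}{100n}\Bigr).
$$

*Proof:* We may assume $d<n$. Put $b=n-d-1$, so that $r(n,b)=N-r(n,d)$. Let $Q=\mathbb R^{H^n}/\mathcal P_d$, and let $v_x\in Q$ be the class of the indicator function $\mathbf 1_x$ of the vertex $x$.

Suppose that $\{v_x:x\in Y^-\}$ does not span $Q$. Then some nonzero function $g$ orthogonal to $\mathcal P_d$ vanishes on $Y^-$. The product $x_1\cdots x_ng$ has degree at most $b$ and also vanishes on $Y^-$.

We now pass to $\mathbb F_2$, as in [4]. The monomials of degree at most $b$ in the $0$–$1$ variables $(1-x_i)/2$, restricted to $Y^-$, are integer vectors. They are dependent over $\mathbb R$, hence also over $\mathbb F_2$. So $Y^-$ misses the support of a nonzero word of $RM(n,b)$. By Lemmas 2 and 3, this has probability at most $n\exp(-2^{n/2}/(100n))$.

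For $x\in Y$, put $\sigma_x=-1$ if $x$ is low and $\sigma_x=1$ if $x$ is high. Given $Y$, these signs are independent and uniform. By Lemma 1, the vectors $\sigma_xv_x$ generate $Q$ as a cone, except with the probability allowed in the theorem. The class of $-U$ then lies in this cone, so there are $\lambda_x\ge0$ with

$$
f=U+\sum_{x\in Y}\lambda_x\sigma_x\mathbf 1_x\in\mathcal P_d .
$$

This function is obtained from $U$ by lowering local minima and raising local maxima. It therefore induces $\mathcal O$. ∎

## IV. Rigidity and the Lower Bound

For the lower bound we must control all the functions that induce $\mathcal O$. Their values may range over many scales, and they may rank nonadjacent vertices differently from $U$. We first show that each of them agrees with $U$ on nearly all pairs at a certain short distance, down to a resolution close to $1/n$. Set

$$
m=\lceil1000\ln n\rceil,\qquad \ell=m^2,\qquad s=\binom n\ell,\qquad p=\frac{10m^5}n,\qquad \Delta=\ell p=\frac{10m^7}n,\qquad M=\frac N{n^{22}} .
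$$

Fix $a\ge0$ with $a+(\ell-1)p\le1$. A walk $(y_0,\dots,y_\ell)$ in $H^n$ is *open* (at level $a$) if

$$
a+(i-1)p<U_{y_i}\le a+ip\qquad\text{for }1\le i\le\ell-1 .
$$

A *comparison relation* is a set of ordered pairs of the form

$$
R=\{(x,z):\ \operatorname{dist}(x,z)=\ell,\ g(x)\ge g'(z)\},
$$

where $g$ and $g'$ are arbitrary real functions on $H^n$. A prescribed pair of vertices is unlikely to be joined by an open walk. Nevertheless, open walks meet all large comparison relations simultaneously.

*Lemma 4:* For fixed $a$, with probability at least $1-e^{-M}$, every comparison relation $R$ with $|R|\ge2n^{-10}Ns$ contains the pair $(y_0,y_\ell)$ of some open walk.

*Proof:* See Appendix II.

Call an ordered pair $(x,z)$ at distance $\ell$ *inverted* for $f$ if $U_z\ge U_x+\Delta$ and $f(x)\ge f(z)$.

*Proposition 2:* With high probability, every function inducing $\mathcal O$ has at most $n^{-8}Ns$ inverted pairs.

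*Proof:* With probability at least $1-ne^{-M}$, the conclusion of Lemma 4 holds for all admissible multiples $a$ of $1/n$. Suppose this is so, and let $f$ induce $\mathcal O$. Let $R_a$ be the set of pairs $(x,z)$ at distance $\ell$ with

$$
U_x\le a,\qquad U_z>a+(\ell-1)p,\qquad f(x)\ge f(z).
$$

This is a comparison relation. Indeed, let $g=f$ where the first condition holds and make $g$ very negative elsewhere. Let $g'=f$ where the second condition holds and make $g'$ very positive elsewhere.

Along an open walk joining a pair of $R_a$, the values of $U$ would increase strictly, and so would those of $f$. This is impossible, and hence $|R_a|<2n^{-10}Ns$. Every inverted pair $(x,z)$ belongs to $R_a$ for $a=\lceil nU_x\rceil/n$, and there are at most $n$ admissible values of $a$. ∎

We can now treat any linear family of energy functions. The proof uses the sample compression argument of Littlestone and Warmuth (see [9]). Proposition 2 makes it applicable by replacing the edge constraints with constraints that involve one variable $U_x$ at a time.

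*Theorem 2:* There is an event $\mathcal G$ of probability $1-o(1)$ with the following property. For every fixed linear space $L\subseteq\mathbb R^{H^n}$ of codimension $k\ge1$,

$$
P(\mathcal G\text{ holds and some }f\in L\text{ induces }\mathcal O)\le\Bigl(\frac{44\,\Delta N}k\Bigr)^k .
$$

In particular, if $k\ge88\Delta N$, then with high probability no member of $L$ induces $\mathcal O$. Here $\Delta N=O(2^n\ln^7n/n)$.

*Proof:* 1) *Reference vertices.* Fix a set $A\subseteq H^n$ with $|A|\le2N/n^3$ such that, for every $x$, the set $A_x$ of members of $A$ at distance $\ell$ from $x$ has size at least $s/(2n^3)$. By Chernoff's bound, a random set of density $n^{-3}$ has these properties with high probability. Note that $|A_x|\ge n^4$.

Let $\mathcal G$ be the event that the conclusion of Proposition 2 holds and that

$$
\Bigl|\frac{|\{y\in A_x:U_y\le u\}|}{|A_x|}-u\Bigr|\le\frac1n\qquad\text{for all }x\in H^n,\ u\in[0,1]. \tag{2}
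$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [16], condition (2) fails at a given $x$ with probability at most $2\exp(-2|A_x|/n^2)\le2e^{-2n^2}$. Hence $P(\mathcal G)\to1$.

2) *Local ranks.* We may assume $k\ge\Delta N$, since otherwise the bound exceeds one. Let $L'$ be spanned by $L$ and one fixed injective function, so that $\dim L'\le N-k+1$. Suppose that $\mathcal G$ holds and that some member of $L$ induces $\mathcal O$. A small perturbation gives an injective $f\in L'$ inducing $\mathcal O$. Define

$$
\rho_f(x)=\frac{|\{y\in A_x:f(y)<f(x)\}|}{|A_x|}.
$$

Call $x$ exceptional if it occurs, in either position, in more than $s/(2n^4)$ inverted pairs. There are at most $4N/n^4$ exceptional vertices.

Let $x$ be any other vertex. Apart from at most $|A_x|/n$ members of $A_x$, those with $U_y\le U_x-\Delta$ have $f(y)<f(x)$, and those with $U_y\ge U_x+\Delta$ have $f(y)>f(x)$. With (2) this gives

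$$
|\rho_f(x)-U_x|\le\Delta+\frac2n\le2\Delta. \tag{3}
$$

Choose a set $Z$ of size $\lfloor3N/n^3\rfloor$ containing $A$ and the exceptional vertices. Let $\prec$ be the order of $A$ given by $f$. There are at most $N^{5N/n^3}\le e^{4N/n^2}$ possibilities for $(Z,\prec)$.

3) *A system of inequalities.* Fix $(Z,\prec)$, and no longer assume that $\mathcal G$ holds. Consider the following system in the unknown $f\in L'$. For $y\prec y'$ in $A$, require $f(y')-f(y)\ge1$.

For each $x\notin Z$, list $A_x$ as $y_1\prec\dots\prec y_t$. Let $j_1$ and $j_2$ be the least and the greatest integer $j\in[0,t]$ with $|j/t-U_x|\le2\Delta$. The *inequalities of $x$* are

$$
f(x)-f(y_{j_1})\ge1\quad(\text{if }j_1>0),\qquad f(y_{j_2+1})-f(x)\ge1\quad(\text{if }j_2<t).
$$

They depend on $U$ only through $U_x$. Together with the inequalities on $A$, they imply $|\rho_f(x)-U_x|\le2\Delta$. Conversely, by (3), a large multiple of the function found in step 2) solves the system for its own pair $(Z,\prec)$. It remains to bound the probability that the system is solvable.

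4) *Compression.* If the system is solvable, let $f^*$ be its unique solution of least Euclidean norm. Write each inequality as $\langle c,f\rangle\ge1$ with $c\in L'$. By the Karush–Kuhn–Tucker conditions, $f^*$ is a nonnegative combination of the vectors $c$ of the tight inequalities. By Carathéodory's theorem, at most $\dim L'$ of these are needed. Then $f^*$ is also the solution of least norm of every subsystem that contains them.

Put $k'=k-1-|Z|$. We conclude that there is a set $X\subseteq H^n\setminus Z$ of size $k'$ whose inequalities can all be deleted without changing the solution of least norm.

Now fix $X$. Let $f_X$ be the solution of least norm after this deletion, if there is one. It depends only on the variables $U_y$ with $y\notin X$. If $f_X$ solves the whole system, then each $U_x$ with $x\in X$ lies within $2\Delta$ of $\rho_{f_X}(x)$. By independence, this has probability at most $(4\Delta)^{k'}$.

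We have $k'\ge k/2$ and $8e\Delta N/k\ge1/n$. Summing over $Z$, $\prec$ and $X$ therefore bounds the probability in the theorem by

$$
e^{4N/n^2}\binom N{k'}(4\Delta)^{k'}\le e^{4N/n^2}\Bigl(\frac{8e\Delta N}k\Bigr)^{k'}\le e^{4N/n^2}\,n^{k-k'}\Bigl(\frac{8e\Delta N}k\Bigr)^k .
$$

Since $k-k'\le4N/n^3$ and $k\ge N/n$, the first two factors have product at most $2^k$. Finally, $16e<44$. ∎

Theorems 1 and 2 together determine the degree.

*Theorem 3:* With high probability, $D_n$ satisfies (1). In particular,

$$
D_n=\frac n2+\sqrt{\frac{n\ln n}2}\,\Bigl(1+O\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)\Bigr).
$$

*Proof:* Let $d=\lfloor n/2+\tau\sqrt n/2\rfloor$, with $\tau$ of order $\sqrt{\ln n}$. The normal approximation to the binomial tail [7, Ch. VII] gives

$$
\frac{N-r(n,d)}N=(1+o(1))\frac{e^{-\tau^2/2}}{\tau\sqrt{2\pi}} .
$$

For $\tau^2=2\ln n$ this is $o(1/n)$, and Theorem 1 gives $D_n\le d$. For $\tau^2=2\ln n-16\ln\ln n$ it has order $(\ln n)^{15/2}/n$, which exceeds $88\Delta$. Theorem 2 with $L=\mathcal P_d$ then gives $D_n\ge d+1$. ∎

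## V. Applications: Sparse and Asymmetric Networks

The forms in [3] may be based on any family of monomials. Theorem 2 covers every family chosen in advance. It shows that no linear family can save more parameters than the polynomials of Theorem 1 do, up to a factor $O(\ln^7n)$. Its probability bound is also strong enough to let the monomials be chosen after the orientation is known.

*Corollary 1:* With high probability, every form inducing $\mathcal O$, whatever its degree, has at least

$$
2^n\Bigl(1-O\Bigl(\frac{(\ln n)^{7/2}}{\sqrt n}\Bigr)\Bigr)
$$

nonzero coefficients.

*Proof:* Let $k=\lceil16\sqrt\Delta\,N\rceil$. There are at most $(eN/k)^k$ spaces defined by the vanishing of $k$ coefficients. By Theorem 2, the probability that $\mathcal G$ holds and one of them contains a function inducing $\mathcal O$ is at most $(44e\Delta N^2/k^2)^k\le2^{-k}$. ∎

Section V of [3] compares networks that have an energy function with asymmetric networks, by counting their orientations. Proposition 1 and Theorem 3 separate the two classes on the random AO itself.

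*Corollary 2:* If

$$
\Bigl\lfloor\frac n2\Bigr\rfloor+1\le d\le\frac n2+\sqrt{\frac n2(\ln n-8\ln\ln n)},
$$

then with high probability $\mathcal O$ belongs to $O_n^d$ but is induced by no energy function of degree at most $d$.

Two questions are left open. First, the critical codimension has been located only between $2^n/(400n)$ and $O(2^n\ln^7n/n)$. We expect the former order to be correct, and the gap affects only the $\ln\ln n$ term in (1). Second, our results concern the orientation given by a uniform ranking. The uniform distribution on the set of all AO's is a different model, which is not treated here.

## Appendix I
### Proof of Lemma 3

We combine the symmetry argument of [14] with separate estimates for light and heavy words, as is done for codes of constant rate in [11]. Three known results are used.

a) [19, Theorem 1.2 of the arXiv version] If $b\le n/2$ and $j\ge1$, the binary logarithm of the number of words of $RM(n,b)$ of weight at most $2^{-j}N$ is at most
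$$O(n^4)+17(2j+6)(b/n)^{j-1}r(n,b).$$

b) [18, Proposition 1.3, applied to the dual code] Let $\mathcal C$ be a binary linear code and $0\le\theta\le1$. Let $S$ contain each coordinate independently with probability $1-\log_2(1+\theta)$. Then
$$\log_2\sum_{v\in\mathcal C}\theta^{|v|}\le E\dim\{v\in\mathcal C:v\text{ vanishes on }S\}.$$

c) [20], [10] Consider an increasing event on $J$ independent bits, each equal to one with probability $q\le1/2$. If the event is invariant under a transitive permutation group, its probability $u(q)$ satisfies
$$u'(q)\ge c_0\,\frac{\ln J}{q\ln(1/q)}\,u(q)(1-u(q)),$$
where $c_0>0$ is absolute.

The codes are nested, so we may take the largest $b$ allowed in the lemma. By the central limit theorem, $b\le n/2-\sqrt n$. Every nonzero word has weight at least $2^{n-b}>2^{n/2}$. Put $j_0=\lceil n^{2/3}\rceil$.

*Light words.* For $j_0\le j<n/2$ we have $(b/n)^{j-1}\le2^{1-j}\exp(-n^{1/6})$. By a), there are $\exp(o(2^{-j}N/n))$ words of weight at most $2^{-j}N$, uniformly in $j$. The words with weight in $(2^{-j-1}N,2^{-j}N]$ therefore contribute at most

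$$
\exp\Bigl(-\frac{2^{-j}N}{100n}\Bigr)\le\exp\Bigl(-\frac{2^{n/2}}{100n}\Bigr)
$$

to the sum. These intervals cover all nonzero weights up to $2^{-j_0}N$.

*Heavy words.* Let $S$ contain each point independently with probability $q$. Let $h(q)$ be the probability that some word equals one at a given point $x$ and vanishes on $S\setminus\{x\}$. By translation invariance it does not depend on $x$.

Words of this kind for different $x\in S$ are linearly independent. Hence $qNh(q)\le r(n,b)$, and so $h(1/(200n))\le1/2$.

For $x=0$, the complementary event is increasing and invariant under $GL(n,\mathbb F_2)$, which is transitive on the other $N-1$ points. Integrating c) from $1/(200n)$ to $1/(100n)$ gives

$$
h\bigl(1/(100n)\bigr)\le e^{-c_1n/\ln n}
$$

for an absolute constant $c_1>0$.

Take $\theta=e^{-1/(50n)}$, for which $1-\log_2(1+\theta)\ge1/(100n)$. The dimension of a subcode is at most the size of its support, so b) gives

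$$
\log_2\sum_v\theta^{|v|}\le Ne^{-c_1n/\ln n}=o(2^{-j_0}N/n).
$$

Consequently

$$
\sum_{|v|>2^{-j_0}N}\theta^{2|v|}\le\theta^{2^{-j_0}N}\sum_v\theta^{|v|}\le\exp\Bigl(-\frac{2^{-j_0}N}{100n}\Bigr).
$$

Adding the fewer than $n/2$ contributions of the light words proves the lemma. ∎

## Appendix II
### Proof of Lemma 4

There are too many comparison relations for a direct union bound. We replace each of them by a small subset, in the spirit of the fingerprints of Kleitman and Winston [13]. We then show that each subset is very likely to contain the ends of an open walk. Steps 1) and 2) do not involve $U$.

Let $\pi$ be the uniform distribution on the $Nn^\ell$ walks of length $\ell$. Let $\pi_x$ be the uniform distribution on those starting at $x$. Two independent walks from the same vertex coincide at time $j\le\ell$ only if their $2j$ directions can be matched in equal pairs. The probability of this is at most

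$$
(2j-1)!!\,n^{-j}\le(\ell/n)^j. \tag{4}
$$

1) *A well-spread measure on walks.* Let $R$ be as in the lemma. Each of its pairs is joined by $\ell!$ walks, all without repeated vertices. Since $s\,\ell!\ge n^\ell/2$, these walks have $\pi$-measure at least $n^{-10}$. Let $w$ be $\pi$ conditioned on this set, so that $w\le n^{10}\pi$. Let $\mu$ and $\nu$ be the laws of $y_0$ and $y_\ell$ under $w$.

The relative entropy of $w$ with respect to $\pi$ is at most $10\ln n$. Given $y_0=x$, the sequence of directions is exchangeable under $w$, because permuting the directions preserves the ends of a walk. Split this sequence into $m$ blocks of length $m$. All blocks have the same conditional law, which we call $\beta_x$.

Relative entropy with respect to a product measure is superadditive. Together with the chain rule, this gives

$$
\sum_x\mu(x)\,\mathrm{KL}(\beta_x\,\|\,\text{uniform})\le\frac{10\ln n}m\le0.01 .
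$$

By the inequalities of Pinsker and Jensen, the $\mu$-average of the total variation distance from $\beta_x$ to the uniform law is less than $0.075$. The blocks to which $\beta_x$ gives probability more than $2n^{-m}$ have $\beta_x$-mass at most twice this distance.

Discard the walks that begin with such a block, and the walks with $\mu(y_0)<1/(10N)$. This removes $w$-mass at most $0.15+0.1$. Discard also the walks that fail the same two tests when read backward, with $\nu$ in place of $\mu$. Let $w'$ be the restriction of $w$ to the remaining walks. Its total mass is at least $1/2$.

On the walks from $x$, put $w'_x=w'/\mu(x)$. Then $w'_x\le10n^{10}\pi_x$, and the marginal of $w'_x$ on the first $m$ steps is at most twice that of $\pi_x$. Since $100n^{20}\le4^m$, it follows from (4) that

$$
(w'_x\otimes w'_x)(y_j=y_j')\le(4\ell/n)^j\qquad(1\le j\le\ell). \tag{5}
$$

The same bound holds for walks read backward.

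2) *The fingerprint.* Form independent random sets $B$ and $B'$. Put each $x$ in $B$ with probability $M\mu(x)$, and each $z$ in $B'$ with probability $M\nu(z)$, all independently. These probabilities are at most $n^{-12}$. For a walk $\gamma$ with $w'(\gamma)>0$ define

$$
\tilde w(\gamma)=w'(\gamma)\,\frac{\mathbf 1[y_0\in B]}{M\mu(y_0)}\,\frac{\mathbf 1[y_\ell\in B']}{M\nu(y_\ell)},
$$

and put $\tilde w(\gamma)=0$ otherwise. For two walks, let $I=I(\gamma,\gamma')=\{1\le i<\ell:y_i=y_i'\}$. Set

$$
T=\sum_\gamma\tilde w(\gamma),\qquad \mathcal E=\sum_{\gamma,\gamma'}\tilde w(\gamma)\tilde w(\gamma')\,|I|\,p^{-|I|},\qquad \delta=\frac\ell{pn}=\frac1{10m^3}.
$$

We bound the expectation of $\mathcal E$ over $B,B'$ by dividing the pairs of walks into three classes.

- *Pairs with $y_0\ne y_0'$ and $y_\ell\ne y_\ell'$.* Here the expectation of $\tilde w(\gamma)\tilde w(\gamma')$ is $w'(\gamma)w'(\gamma')\le n^{20}\pi(\gamma)\pi(\gamma')$. By (4), the event $\min I=i$, $\max I=i+j$ has $(\pi\otimes\pi)$-probability at most $N^{-1}(\ell/n)^j$. On this event $|I|\le j+1$. The contribution is at most
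$$
\frac{n^{20}\ell}{Np}\sum_{j\ge0}(j+1)\delta^j\le\frac{2\delta}{nM}.
$$

- *Pairs with exactly one of $y_0=y_0'$ and $y_\ell=y_\ell'$.* If $y_0=y_0'=x$, the expectation of $\tilde w(\gamma)\tilde w(\gamma')$ is $\mu(x)w'_x(\gamma)w'_x(\gamma')/M$. If $\max I=j$, then $|I|\le j$. By (5), these pairs contribute at most
$$
\frac1M\sum_{j\ge1}j(4\delta)^j\le\frac{5\delta}M .
$$
The pairs with $y_\ell=y_\ell'$ satisfy the same bound.

- *Pairs with $y_0=y_0'$ and $y_\ell=y_\ell'$.* We use (4) and the bounds $\mu(y_0),\nu(y_\ell)\ge1/(10N)$. The contribution is at most
$$
n^{20}\cdot\frac{100N^2}{M^2}\cdot\frac1N\Bigl(\frac\ell n\Bigr)^\ell\cdot\ell p^{-\ell}=\frac{100n^{42}\ell\,\delta^\ell}M=o\Bigl(\frac\delta M\Bigr).
$$

Thus $E\mathcal E\le11\delta/M$.

Next, $ET\ge1/2$. Pairs of the first class contribute nothing to the variance of $T$. The other two classes, with $|I|p^{-|I|}$ replaced by one, contribute at most $2/M+o(1/M)$. Hence $P(T<0.4)=o(1)$.

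By Markov's inequality, $\mathcal E>44\delta/M$ has probability at most $1/4$, and $|B|+|B'|>3M$ has probability at most $2/3$. We can therefore fix $B$ and $B'$ with

$$
T\ge0.4,\qquad \mathcal E\le44\delta/M,\qquad |B|+|B'|\le3M .
$$

The *fingerprint* of $R$ is $\Phi=R\cap(B\times B')$. Every walk with $\tilde w(\gamma)>0$ has its pair of ends in $\Phi$.

3) *One fingerprint.* Probabilities now refer to $U$. Let $\mathcal A$ be the event that no open walk has its pair of ends in $\Phi$. Talagrand's inequality for product measures [21, Theorem 4.1.1] states that $P(\mathcal A)\,E\exp(d_{\mathcal A}(U)^2/4)\le1$, where

$$
d_{\mathcal A}(U)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{U'\in\mathcal A}\ \sum_{y:\,U_y\ne U'_y}\alpha_y .
$$

Put
$$W=p^{-(\ell-1)}\sum_{\gamma\text{ open}}\tilde w(\gamma),$$
so that $EW=T$. Let $\alpha_y$ be the part of $W$ that comes from walks having $y$ as an interior vertex. Any $U'\in\mathcal A$ differs from $U$ at an interior vertex of each walk that contributes to $W$. Hence $W\le d_{\mathcal A}(U)\|\alpha\|_2$.

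Two walks that visit the same interior vertex at different times cannot both be open. Otherwise they have exactly $|I|$ interior vertices in common, and are both open with probability $p^{2(\ell-1)-|I|}$. It follows that $E\|\alpha\|_2^2\le\mathcal E$.

The Cauchy–Schwarz inequality now gives $E\,d_{\mathcal A}(U)^2\ge T^2/\mathcal E$. By Jensen's inequality,

$$
P(\mathcal A)\le\exp\Bigl(-\frac{T^2}{4\mathcal E}\Bigr)\le\exp\Bigl(-\frac{m^3M}{110}\Bigr). \tag{6}
$$

4) *The number of fingerprints.* There are at most $(2eN/(3M))^{3M}\le(2n^{22})^{3M}$ choices of $(B,B')$. Given these sets, form the bipartite graph on their disjoint union that joins vertices at distance $\ell$. Direct an edge from $x\in B$ to $z\in B'$ if $g(x)\ge g'(z)$, and from $z$ to $x$ otherwise. This orientation is acyclic and determines $\Phi$.

As is well known (see [15]), an AO is determined by its outdegrees. Indeed, if two distinct orientations have the same outdegrees, the edges on which they differ contain a directed cycle. Our graph has degrees at most $s$. The number of fingerprints, over all $R$, is therefore at most

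$$
\bigl(2n^{22}(s+1)\bigr)^{3M}\le n^{3\ell M}\le\exp(0.003\,m^3M).
$$

The product of this number with the bound (6) is less than $e^{-M}$. Outside an event of this probability, every fingerprint contains the ends of an open walk, and hence so does every $R$ in the lemma. ∎
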